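\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\alphab}{{\bm \alpha}}
\newcommand{\thetab}{{\bm \theta}}
\newcommand{\etab}{{\bm \eta}}
\newcommand{\phib}{{\bm \phi}}
\newcommand{\xib}{{\bm \xi}}
\newcommand{\ub}{{\bm u}}
\newcommand{\ab}{{\bm a}}
\newcommand{\bb}{{\bm b}}
\newcommand{\eb}{{\bm e}}
\newcommand{\gb}{{\bm g}}
\newcommand{\zero}{{\bm 0}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Diff}{\mathrm{Diff}}

\begin{document}

\title{A Simple Proof of the Maximum Improvement\\
in Semi-Supervised Learning with Density-Ratio Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the accuracy gained from unlabeled data when a model of the conditional probability is misspecified. Kawakita and Kanamori weighted the likelihood by an estimated density-ratio, and they determined the optimal moment function together with the largest reduction of the asymptotic variance. We give a simpler proof of their theorem. The score is a sum of three orthogonal components, and the supervised estimator averages all of them over the labeled sample. The optimal weighted estimator averages one over the labeled sample, one over the unlabeled sample, and one over the pooled sample. Any other moment function only adds an uncorrelated error. The optimality and the value of the improvement both follow by comparing sample sizes.
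\end{abstract}

\section{Introduction}
\label{sec:intro}

In semi-supervised learning, one observes labeled pairs $(x,y)$ and further covariates $x'$ whose labels are missing. The maximum likelihood estimator (MLE) for a model of $p(y|x)$ ignores the second sample. Sokolovska, et al.~\cite{scy} found that, under a misspecified model, this sample can nevertheless lower the asymptotic variance if it is used to weight the likelihood. Kawakita and Kanamori~\cite{kk} obtained the weights from a density-ratio model fitted by moment matching. Their main theorem identifies the best moment function and the improvement it attains.

Their proof goes through the variance matrix. It solves two coupled linearized equations, expands the variance with its cross-covariance terms, and completes a matrix square. The square is then split into two parts. One part is made to vanish, and the other is evaluated and subtracted.

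Several later studies are close to this result. Kawakita and Takeuchi~\cite{kt} explained geometrically why the weighting improves the MLE, and Kawakita~\cite{k14} described the influence functions available in the semi-supervised setting. (We know these two papers only through their abstracts.) Gronsbell, et al.~\cite{gltc} analyzed the weighted estimator as a projection under stratified sampling. When an arbitrary function of $x$ may be used to correct the score, the best correction goes back to Robins, et al.~\cite{rrz}; see \cite[Theorem 1]{jlz} and \cite[Theorem 4.1]{xws} for two-sample versions. That optimum differs from the one in \cite{kk}, because the density-ratio model fixes a part of the correction.

In this paper, we decompose the estimation error before computing any variance. One identity, \eqref{eqn:key} below, writes the error as three sample means plus a difference of means, and only the difference depends on the moment function. The four terms are uncorrelated, so the theorem can be read off from them. There is no cross-covariance to carry and no square to complete.

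The theorem, the linear expansion, and the projections of the score are those of \cite{kk}. Similar projections occur in the efficiency bounds of Chen, et al.~\cite{cht}. We also borrow two classical ideas: passing to residuals in order to linearize a calibrated estimator \cite{ds}, and certifying optimality by zero correlation with unbiased estimators of zero \cite{ls}. Our contribution is the proof by \eqref{eqn:key}. No result of the papers above is assumed.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:estimator} defines the weighted estimator. Its expansion is derived in Section~\ref{sec:expansion}. The theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} closes the paper.

\section{Problem Setup}
\label{sec:setup}

We observe two independent i.i.d.\ samples,
\begin{align*}
 (x_i,y_i)\sim p(y|x)p(x),\ \ i=1,\ldots,n,
 \qquad
 x_j'\sim p(x),\ \ j=1,\ldots,n'.
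\end{align*}
As in \cite{kk}, $n$ tends to infinity and $n'/n$ has a finite positive limit. Put $\lambda=n'/(n+n')$. The labeled mean and the unlabeled mean are
\begin{align*}
 L[f]=\frac1n\sum_{i=1}^n f(x_i,y_i),
 \qquad
 U[f]=\frac1{n'}\sum_{j=1}^{n'}f(x_j'),
\end{align*}
and the pooled mean over all $n+n'$ covariates is
\begin{align}
 P=\frac{nL+n'U}{n+n'}=L+\lambda(U-L).
 \label{eqn:pooled}
\end{align}
We apply $U$ and $P$ only to functions of $x$. The expectation and the variance matrix are written $E[\cdot]$ and $V[\cdot]$. Vector-valued functions $f$ and $h$ are called orthogonal if $E[fh^T]=O$, and symmetric matrices are compared in the positive semidefinite order.

Let $p(y|x;\alphab)$, $\alphab\in\Rbb^d$, be a possibly misspecified model with the score $\ub(x,y;\alphab)=\nabla\log p(y|x;\alphab)$. The target $\alphab^*$ satisfies $E[\ub(x,y;\alphab^*)]=\zero$, and the MLE $\widetilde{\alphab}$ solves $L[\ub(\cdot\,;\alphab)]=\zero$.

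\section{Weighted Estimator with Estimated Density-Ratio}
\label{sec:estimator}

The ratio of the two covariate densities is modeled by
\begin{align}
 w(x;\thetab)=\exp\{\phib(x)^T\thetab\},
 \qquad \phib=(\phi_1,\ldots,\phi_r)^T,\quad \phi_1=1,
 \label{eqn:model}
\end{align}
where $G=E[\phib\phib^T]$ is invertible. The true ratio is $1$, which corresponds to $\thetab^*=\zero$. Given a moment function $\etab(x;\thetab)\in\Rbb^r$, the estimator $(\widehat{\alphab},\widehat{\thetab})$ of \cite{kk}, named DRESS, solves
\begin{align}
 L[w(\cdot\,;\thetab)\ub(\cdot\,;\alphab)]=\zero,
 \qquad
 L[w(\cdot\,;\thetab)\etab(\cdot\,;\thetab)]-U[\etab(\cdot\,;\thetab)]=\zero.
 \label{eqn:dress}
\end{align}
The second equation is the moment matching of Qin~\cite{qin}. Without arguments, $\ub$ and $\etab$ denote the functions at $\alphab^*$ and $\thetab^*$. The moment functions to be compared are those of the form
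\begin{align}
 \etab=\phib+\widetilde{\phib},
 \qquad E[\phib\widetilde{\phib}^T]=O.
 \label{eqn:eta}
\end{align}

Regularity and consistency are assumed in \cite{kk} without a list of conditions. We use the usual ones.
\begin{description}
 \item[(R1)] $\ub$, $\phib$ and $\etab$ are square integrable, and $J=E[\nabla\ub]$ is invertible.
 \item[(R2)] Near $(\alphab^*,\thetab^*)$, the three functions averaged in \eqref{eqn:dress} and the function $w\phib$ are continuously differentiable in the parameters, with derivatives bounded by an integrable function.
 \item[(R3)] The estimators solve their equations with probability tending to one, and they are consistent.
\end{description}
A moment function may also depend on $\lambda$, as the optimal one does. In that case, for $\lambda$ near its limit $\lambda_0$, we require that $\etab$ is mean-square continuous in $\lambda$, and that the derivatives in (R2) are jointly continuous in $(\alphab,\thetab,\lambda)$ with a common bound.

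As in \cite{kk}, the variance of an estimator means its asymptotic variance, which is computed from the linear term of its expansion. The improvement over the MLE is
\begin{align*}
 \Diff[\ub]=n\,J\,V[\widetilde{\alphab}]\,J^T-n\,J\,V[\widehat{\alphab}]\,J^T.
\end{align*}

\section{Asymptotic Expansion of the Weighted Estimator}
\label{sec:expansion}

Define
\begin{align*}
 \bar{\ub}(x)=E[\ub\,|\,x],
 \qquad
 B=E[\bar{\ub}\phib^T]G^{-1}=E[\ub\phib^T]G^{-1}.
\end{align*}
By \eqref{eqn:eta} we have $E[\etab\phib^T]=G$, so the residual $\ub-B\etab$ is orthogonal to $\phib$.

Subtract $B$ times the second equation of \eqref{eqn:dress} from the first, and keep the second. Write the resulting system as $\Psi(\xib)=\zero$, where $\xib=(\alphab,\thetab)$. At $\xib^*=(\alphab^*,\thetab^*)$ we have $w=1$ and $\nabla w=\phib$, and the terms containing $\nabla\etab$ cancel in expectation between $L$ and $U$. Hence the expected Jacobian is block diagonal and invertible:
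\begin{align*}
 M=E[\nabla\Psi(\xib^*)]
 =\begin{pmatrix} J & E[(\ub-B\etab)\phib^T]\\ O & E[\etab\phib^T]\end{pmatrix}
 =\begin{pmatrix} J & O\\ O & G\end{pmatrix}.
\end{align*}

The rest is the standard linearization of an estimating equation. With probability tending to one, $\zero=\Psi(\xib^*)+\widehat{M}(\widehat{\xib}-\xib^*)$, where $\widehat{M}$ is the average of $\nabla\Psi$ over the segment from $\xib^*$ to $\widehat{\xib}$. By (R2) and dominated convergence,
\begin{align}
 \lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\
 E\Big[\sup_{\|\xib-\xib^*\|\le\varepsilon}
 \|\nabla\Psi(\xib)-\nabla\Psi(\xib^*)\|\Big]=0.
 \label{eqn:continuity}
\end{align}
Thus (R3) and the law of large numbers for $\nabla\Psi(\xib^*)$ give $\widehat{M}=M+o_p(1)$. (If $\etab$ depends on $\lambda$, take $\nabla\Psi(\xib^*)$ at $\lambda_0$ in this step.) Since $\Psi(\xib^*)$ has mean zero and variance $O(1/n)$, it follows that $\widehat{\xib}-\xib^*=-M^{-1}\Psi(\xib^*)+o_p(n^{-1/2})$. The first block of this relation is
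\begin{align}
 -J(\widehat{\alphab}-\alphab^*)=L[\ub]+(U-L)[B\etab]+o_p(n^{-1/2}).
 \label{eqn:exp-dress}
\end{align}
The same linearization of $L[\ub(\cdot\,;\alphab)]=\zero$ gives
\begin{align}
 -J(\widetilde{\alphab}-\alphab^*)=L[\ub]+o_p(n^{-1/2}).
 \label{eqn:exp-mle}
\end{align}

\section{Maximum Improvement by Three Sample Means}
\label{sec:main}

Let $\Pi_{\phib}$ be the componentwise orthogonal projection onto the span of $\phi_1,\ldots,\phi_r$. We split the score as $\ub=\eb+\ab+\bb$, where
\begin{align*}
 \eb=\ub-\bar{\ub},
 \qquad
 \ab=\Pi_{\phib}\bar{\ub}=B\phib,
 \qquad
 \bb=\Pi_{\phib}^{\bot}\bar{\ub}=\bar{\ub}-\ab.
\end{align*}
None of these functions depends on $\etab$.

\begin{theorem}[Kawakita and Kanamori {\cite[Theorem 1]{kk}}]
\label{thm:main}
Consider the model \eqref{eqn:model} under the conditions of Section~\ref{sec:estimator}, and let $B$ have rank $d$. Among the moment functions \eqref{eqn:eta}, the improvement is asymptotically largest for
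\begin{align}
 \widetilde{\phib}=\frac{n'}{n+n'}B^T(BB^T)^{-1}\bb,
 \label{eqn:optimal}
\end{align}
and its value for this choice is
\begin{align}
 \Diff[\ub]
 &=\frac{n'-n}{n'}E[\ab\ab^T]+\frac{n'}{n+n'}E[\bb\bb^T]+o(1)
 \label{eqn:max1}\\
 &=\frac{n'}{n+n'}E[\bar{\ub}\bar{\ub}^T]-\frac{n^2}{n'(n+n')}E[\ab\ab^T]+o(1).
 \label{eqn:max2}
\end{align}
\end{theorem}

\begin{proof}
For any moment function \eqref{eqn:eta}, put $\gb=B\widetilde{\phib}-\lambda\bb$, so that $B\etab=\ab+\lambda\bb+\gb$. By \eqref{eqn:pooled}, the linear terms in \eqref{eqn:exp-mle} and \eqref{eqn:exp-dress} are
\begin{align}
 L[\ub]&=L[\eb]+L[\ab]+L[\bb],\nonumber\\
 L[\ub]+(U-L)[B\etab]&=L[\eb]+U[\ab]+P[\bb]+(U-L)[\gb].
 \label{eqn:key}
\end{align}

The terms on each right-hand side are uncorrelated. Indeed, $\eb$ is orthogonal to all square integrable functions of $x$, while $\bb$ and $\gb$ are orthogonal to $\phib$, and hence to $\ab$ and to the constant $\phi_1$. In particular, $\eb$, $\bb$, $\gb$ and $\ab=\ub-\eb-\bb$ have mean zero. Distinct observations are independent, so these orthogonalities settle every pair except $P[\bb]$ and $(U-L)[\gb]$. But $P[\bb]$ has the same covariance, $E[\bb\gb^T]/(n+n')$, with $U[\gb]$ as with $L[\gb]$.

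Therefore the variances add, and a term-by-term comparison gives
\begin{align}
 \Diff[\ub]
 =\Big(1-\frac{n}{n'}\Big)V[\ab]
 +\Big(1-\frac{n}{n+n'}\Big)V[\bb]
 -\Big(1+\frac{n}{n'}\Big)V[\gb]+o(1).
 \label{eqn:general}
\end{align}
Only $\gb$ depends on $\etab$, and $V[\gb]$ is positive semidefinite. The function \eqref{eqn:optimal} is orthogonal to $\phib$ because $\bb$ is, and it makes $\gb=\zero$. Hence it is optimal and attains \eqref{eqn:max1}. Substituting $E[\bb\bb^T]=E[\bar{\ub}\bar{\ub}^T]-E[\ab\ab^T]$ gives \eqref{eqn:max2}.
\end{proof}

The identity \eqref{eqn:key} also explains the negative term of \eqref{eqn:max2}. If $\ab$ were averaged over the pooled sample as well, the improvement would be $\lambda E[\bar{\ub}\bar{\ub}^T]$, which is the unrestricted optimum of \cite{rrz,jlz,xws}. DRESS averages $\ab$ over the unlabeled sample alone, and so it loses $V[\ab]$ times
\begin{align*}
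 \frac{n}{n'}-\frac{n}{n+n'}=\frac{n^2}{n'(n+n')}.
\end{align*}
Formula \eqref{eqn:general} holds whatever the rank of $B$. For $\widetilde{\phib}=\zero$ we have $\gb=-\lambda\bb$, so the terms in $\bb$ and $\gb$ cancel. This leaves $(1-n/n')V[\ab]$, the improvement found in \cite{kk} for that practical choice.

\begin{remark}
The optimal moment function needs no additional regularity assumption. Take it to be constant in $\thetab$. It is a linear transformation of $(\phib,\bar{\ub})$ with coefficients affine in $\lambda$, and $w\bar{\ub}\phib^T=E[w\ub\phib^T|\,x]$. Hence it inherits (R1) and (R2) from $\phib$ and $\ub$. A root satisfying (R3) also exists. By \eqref{eqn:continuity} and $\Psi(\xib^*)=O_p(n^{-1/2})$, with probability tending to one, $\xib\mapsto\xib-M^{-1}\Psi(\xib)$ is a contraction of the closed ball of radius $n^{-1/4}$ about $\xib^*$ into itself.
\end{remark}

\begin{example}
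Let $y=x+x^2+z$ with independent standard normal $x$ and $z$. We fit the model $y\sim N(\alpha,1)$, whose score is $y-\alpha$, and take $\phib=(1,x)^T$. Then $\alpha^*=1$, $B=(0,1)$, and the three components of the score are $z$, $x$ and $x^2-1$. An optimal moment function is $(1,\,x+\lambda(x^2-1))^T$. It gives the asymptotic variance
\begin{align*}
 \frac1n+\frac1{n'}+\frac2{n+n'},
\end{align*}
against $4/n$ for the MLE. When $n'=n$ this is $3/n$, whereas $\etab=\phib$ brings no improvement.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have reproved the theorem of Kawakita and Kanamori, starting from the estimating equations. To first order, the optimal weights change the sample sizes used for the three components of the score from $(n,n,n)$ to $(n,n',n+n')$, and any other moment function adds an uncorrelated difference of two sample means. The first fact gives the maximum improvement, and the second shows that it cannot be exceeded.

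\begin{thebibliography}{99}

\bibitem{cht}
X.~Chen, H.~Hong and A.~Tarozzi.
Semiparametric efficiency in GMM models with auxiliary data.
\emph{Annals of Statistics}, 36:808--843, 2008.

\bibitem{ds}
J.-C.~Deville and C.-E.~S\"arndal.
Calibration estimators in survey sampling.
\emph{Journal of the American Statistical Association}, 87:376--382, 1992.

\bibitem{gltc}
J.~Gronsbell, M.~Liu, L.~Tian and T.~Cai.
Efficient evaluation of prediction rules in semi-supervised settings under stratified sampling.
arXiv:2010.09443, 2020.

\bibitem{jlz}
W.~Ji, L.~Lei and T.~Zrnic.
Predictions as surrogates: revisiting surrogate outcomes in the age of AI.
arXiv:2501.09731, 2025.

\bibitem{k14}
M.~Kawakita.
Estimation theory of semi-supervised learning: from the geometry of influence function to construction of estimating equation.
\emph{RIMS K\^oky\^uroku}, 1916, 2014.

\bibitem{kk}
M.~Kawakita and T.~Kanamori.
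Semi-supervised learning with density-ratio estimation.
\emph{Machine Learning}, 91:189--209, 2013.
The theorem number refers to arXiv:1204.3965.

\bibitem{kt}
M.~Kawakita and J.~Takeuchi.
Safe semi-supervised learning based on weighted likelihood.
\emph{Neural Networks}, 53:146--164, 2014.

\bibitem{ls}
E.~L.~Lehmann and H.~Scheff\'e.
Completeness, similar regions, and unbiased estimation, Part I.
\emph{Sankhy\=a}, 10:305--340, 1950.

\bibitem{qin}
J.~Qin.
Inferences for case-control and semiparametric two-sample density ratio models.
\emph{Biometrika}, 85:619--630, 1998.

\bibitem{rrz}
J.~M.~Robins, A.~Rotnitzky and L.~P.~Zhao.
Estimation of regression coefficients when some regressors are not always observed.
\emph{Journal of the American Statistical Association}, 89:846--866, 1994.

\bibitem{scy}
N.~Sokolovska, O.~Capp\'e and F.~Yvon.
The asymptotics of semi-supervised learning in discriminative probabilistic models.
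In \emph{Proceedings of the 25th International Conference on Machine Learning}, 2008.

\bibitem{xws}
Z.~Xu, D.~Witten and A.~Shojaie.
A unified framework for semiparametrically efficient semi-supervised learning.
arXiv:2502.17741, 2025.

\end{thebibliography}

\end{document}
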